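\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\tO}{\widetilde{\mathcal O}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\spnewtheorem{assumption}{Assumption}{\bfseries}{\itshape}

\begin{document}
\title{Linear Speedup without Trust: Parameter-Free Zeroth-Order Convex Optimization among Unknown and Malicious Peers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Zeroth-Order Linear Speedup without Trust}
\institute{}
\maketitle

\begin{abstract}
We study $n$ agents that minimize convex $L$-Lipschitz objectives over a $d$-dimensional set of diameter $D$, using stochastic two-point function values and a broadcast channel. Some unknown $m$ of them follow the protocol and have gradients within $\zeta$ of one another. The rest may have unrelated objectives or may lie, and they may be an overwhelming majority. We give a polynomial-time algorithm under which each of the $m$ agents reaches error $\tO\big(\zeta D+LD\sqrt{(1+d/m)/T}\big)$ with high probability after $T$ queries per agent. The bound depends on $n$ only through logarithms. The algorithm is told nothing about $L$, $m$, $\zeta$ or the identity of these agents, and no separation between objectives is assumed. We prove matching lower bounds. Thus, up to logarithmic factors, the best speedup available without trust is $\min\{m,d\}$, whereas with gradient feedback there is none.
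\keywords{Zeroth-order optimization \and Parameter-free methods \and Decentralized optimization \and Byzantine agents \and Personalization.}
\end{abstract}

\section{Introduction}
In decentralized zeroth-order optimization, agents evaluate their own stochastic objectives and exchange messages, but never see a gradient. They have a strong reason to cooperate. One query says little about a function of $d$ variables, and agents with similar objectives can divide the $d$ directions among themselves.

With two evaluations per sample, the optimal error of a single agent after $T$ queries is of order $LD\sqrt{d/T}$ \cite{duchi,shamir}. POEM \cite{ren}, which builds on DoG \cite{ivgi}, nearly attains this rate without a tuned stepsize. Chen and Rogozin \cite{chen} propose a networked version, D-POEM. They state the rate $\tO\big(LD\sqrt{d/T}/(1-\sigma)\big)$, where $1-\sigma$ is the spectral gap, and ask for lower bounds and high-probability guarantees. This rate does not improve with the number of agents. Moreover, the method removes the choice of a stepsize but leaves a more consequential choice to the user: whose evaluations should an agent rely on? Averaging with everyone is justified when all agents are honest and alike, as in the experiments of \cite{chen}. Otherwise D-POEM can fail even on its own objective (Remark~\ref{rem:dpoem}).

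Existing ways of making this choice need side information. Byzantine-robust zeroth-order methods \cite{neto,egger} assume an honest majority, as does their first-order predecessor \cite{alistarh}. Optimal personalized rates are known when the dissimilarities between agents are given \cite{even}. Clustering methods assume separated clusters \cite{ghosh,werner}, and the weighting method of \cite{kiselman} uses gradients to serve one target agent. Spectral list decoding tolerates a malicious majority, but its error grows polynomially with $n/m$ \cite{charikar}. Closest in spirit is the work of Awerbuch et al.\ \cite{strangers}. Their players recover binary preference vectors by halving the coordinates recursively and checking the reports of strangers, at a cost linear in $n/m$. We are not aware of a speedup for zeroth-order convex optimization that needs neither an honest majority, nor known similarities, nor separation.

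This paper shows that none of the three is needed, because with function values it is about $d$ times cheaper to check a gradient than to estimate it.
\begin{itemize}
\item We give an algorithm under which every set of $m$ similar, protocol-following agents obtains a speedup of $\min\{m,d\}$, up to logarithms, whatever the other agents do. The objectives may be nonsmooth, and the noise needs only a second moment (Theorem~\ref{thm:main}).
\item We prove that the rate is optimal up to logarithms in all parameters, and that gradient feedback allows no speedup in the same setting (Theorem~\ref{thm:lower} and Corollary~\ref{cor:minimax}).
\item If all agents follow the protocol, one run gives each of them nearly the best error achievable with known similarities, plus an unavoidable term of order $LD/\sqrt T$ (Corollary~\ref{cor:personal}).
\end{itemize}

\section{Problem Setup}
Agent $i\in[n]$ has a stochastic oracle $F_i$ and wants to solve
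\begin{equation}\label{eq:problem}
f_i^\star:=\min_{x\in\X}f_i(x),\qquad f_i(x):=\E_\xi\big[F_i(x;\xi)\big].
\end{equation}
Remark~\ref{rem:average} treats the average of the objectives.

\begin{assumption}\label{ass:domain}
The compact convex set $\X\subset\R^d$ has diameter $D>0$ and lies in an open convex set $\X^+$. Both sets, a starting point $x_1\in\X$ and the labels $1,\dots,n$ are common knowledge.
\end{assumption}

\begin{assumption}\label{ass:oracle}
A query of agent $i$ names two points $y,y'\in\X^+$ and returns $F_i(y;\xi)$ and $F_i(y';\xi)$ for one fresh sample $\xi$.
\end{assumption}

\begin{assumption}\label{ass:broadcast}
In each communication round every agent posts a message, and all agents that follow the protocol receive the same $n$ labelled messages.
\end{assumption}

\begin{definition}\label{def:coalition}
For $L>0$, agent $j$ is \emph{$L$-regular} if $f_j$ is convex on $\X^+$ and $F_j(\cdot;\xi)$ is $L_j(\xi)$-Lipschitz there, with $\E L_j(\xi)^2\le L^2$. An \emph{$(m,L,\zeta)$-coalition} is a set $B$ of $m$ agents that are $L$-regular and follow the protocol, such that $f_i-f_j$ is $\zeta$-Lipschitz on $\X^+$ for all $i,j\in B$.
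\end{definition}

A coalition is fixed before the run and is unknown to its own members. We may assume $\zeta\le2L$. Nothing is required of the agents outside $B$. They may collude, know all the objectives and see every random variable drawn so far. They cannot foresee future draws.

Assumption~\ref{ass:domain} lets the algorithm use $D$, which D-POEM does not use. Assumption~\ref{ass:oracle} is the two-point oracle of \cite{duchi}. Unlike D-POEM, we use the freedom to choose the direction of a query.

Assumption~\ref{ass:broadcast} needs no server. On a connected graph whose nodes relay faithfully, flooding implements one round in $\Delta$ neighbor exchanges, where $\Delta$ is the graph diameter. For a symmetric mixing matrix with spectral gap $1-\sigma$ we have $\Delta=\mathcal O(\log(2n)/\sqrt{1-\sigma})$. Indeed, a Chebyshev polynomial of that degree in the mixing matrix is closer than $1/n$ to the averaging matrix, so it has no zero entry. If relays may cheat, digital signatures and the Dolev--Strong protocol \cite{dolev} implement a round in $\mathrm{poly}(n)$ exchanges for any number of cheaters, provided the other agents form a connected subgraph.

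\section{Method}
The method, Verify-and-Split, is given in Algorithm~\ref{alg:main}. Its inputs are a confidence level $\delta\in(0,1)$ and a budget: a number of steps $K$, which is a power of two, and a batch size $b\ge1$. Put
\begin{gather*}
J=1+\log_2K,\qquad H=1+\lfloor\log_2d\rfloor,\qquad R=1+\lfloor\log_2n\rfloor,\qquad \rho=8R^2,\\
Z=1+\lfloor\log_2(10^3dK)\rfloor,\qquad k=\lceil32H^2\ln(64n^3H)\rceil.
\end{gather*}
Let $q$ be the least odd integer with $q\ge8\ln(3nRKZ/\delta)$. Fix any $\mu\in(0,D/\sqrt K]$ such that $\X^+$ contains the closed ball of radius $\mu$ around every point of $\X$. We write $\Pi_\X$ for the projection onto $\X$. Ties are broken by labels, and a missing or malformed vector is read as zero.

\paragraph{Probes.}
Given $x\in\X$ and $u\ne0$, draw $z$ uniformly from the ball of radius $\mu$ around $x$. The line $z+\R u$ meets this ball in a chord with endpoints $z+s_-u$ and $z+s_+u$. One query yields the \emph{probe}
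\[
Y_j(x,u):=\frac{F_j(z+s_+u;\xi)-F_j(z+s_-u;\xi)}{s_+-s_-}.
\]
Every occurrence of $Y_j$ uses fresh $z$ and $\xi$. This is a version for balls of Gupal's estimator \cite{gupal}.

\begin{algorithm}[t]
\caption{Verify-and-Split, as run by agent $j$}\label{alg:main}
\begin{algorithmic}[1]
\Require steps $K$, batch size $b$, confidence level $\delta$
\State $q$ times, draw $u\sim N(0,I_d)$ and average $K$ probes $Y_j(x_1,u)$; let $\hat L_j$ be the median of the absolute values of these averages \label{l:pilot}
\State post the set of scales $\mathcal T_j=\{2^a:a\in\mathbb Z\}\cap[\hat L_j,10^3dK\hat L_j]$; set $\mathcal Y_j\gets\{x_1\}$
\ForAll{$\tau\in\mathcal T_j$, in parallel and with independent randomness,}
 \State $\eta\gets D/(4\rho J^2\tau\sqrt K)$; mark every agent that posted $\tau$ as unserved
 \For{at most $R$ passes, while some agent is unserved,}
  \State form one group of all agents that posted $\tau$; its clients are the unserved ones
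  \State $G_0\gets0$
  \For{$t=1,\dots,K$}
   \State run \textsc{Verify} $q$ times in succession on $(x_r)_{r\in I_t}$
   \State post $\hat\theta_j$, the output with least median distance to the $q$ outputs \label{l:post}
   \State apply \textsc{Split} to every group, with $p_i=\hat\theta_i/(\tau\sqrt{\ell_t})$
   \State $C_t\gets\hat\theta_i$, where $i$ is the first client of the new group of $j$
   \State $G_t\gets G_{t-\ell_t}+C_t$;\quad $x_{t+1}\gets\Pi_\X\big(x_t-\eta(G_t-G_{t-1})\big)$ \label{l:step}
  \EndFor
  \State add $\frac1K\sum_{t=1}^Kx_t$ to $\mathcal Y_j$; mark all remaining clients as served
 \EndFor
\EndFor
\State for each $y\in\mathcal Y_j$, estimate $f_j(y)-f_j(x_1)$ by the median of $q$ averages of $K$ fresh values $F_j(y;\xi)-F_j(x_1;\xi)$ \label{l:valid}
\State \textbf{Output:} the point $\hat x_j\in\mathcal Y_j$ with the least estimate
\end{algorithmic}
\end{algorithm}

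\paragraph{Verification.}
Halve the coordinate set $[d]$ repeatedly, as evenly as possible. This gives nested partitions $\mathcal V_0,\dots,\mathcal V_{H-1}$, where $\mathcal V_h$ has $2^h$ blocks of size at most $\lceil d/2^h\rceil$. Let $P_v$ be the projection onto the coordinates in block $v$. Algorithm~\ref{alg:verify} estimates a sum of gradients by moving up this tree. Small blocks are cheap to estimate directly. For a large block, an agent considers all ways of joining two posted halves. It tests all of them against one random sketch of its own gradients. The recursive halving comes from \cite{strangers}, and the sketch is a Johnson--Lindenstrauss map \cite{jl}. No vote is ever taken, so the number of liars enters only through a union bound.

\begin{algorithm}[t]
\caption{\textsc{Verify}, as run by agent $j$ on the points $(x_r)_{r\in I}$}\label{alg:verify}
\begin{algorithmic}[1]
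\For{$h=H-1,\dots,0$}
 \State draw a block $v\in\mathcal V_h$ uniformly
 \State $a\gets\frac1b\sum_{r\in I}\sum_{l=1}^bY_j(x_r,u_{r,l})\,u_{r,l}$, where the $u_{r,l}$ have independent random signs on $v$ and zeros elsewhere
 \State $\mathcal C\gets\{a\}$; if $h<H-1$, add $P_{v'}c'+P_{v''}c''$ to $\mathcal C$ for all posts $(v',c')$ and $(v'',c'')$ of the group in the previous round, where $v',v''$ are the halves of $v$
 \State draw a matrix $\Phi$ with independent rows $\phi_1,\dots,\phi_k\sim N(0,P_v/k)$
 \State $y_l\gets\sum_{r\in I}Y_j(x_r,\phi_l)$ for $l=1,\dots,k$
 \State post $(v,c)$, where $c\in\mathcal C$ minimizes $\norm{\Phi c-y}$
\EndFor
\State \textbf{Output:} the last vector posted by $j$
\end{algorithmic}
\end{algorithm}

\paragraph{Splitting.}
Gradients of a nonsmooth function can be pooled by blocks only if they are taken at the same point. The agents are therefore kept in \emph{groups}, each with a single trajectory. When the estimates within a group disagree, the group splits and each part inherits its history (Algorithm~\ref{alg:split}). Each pass tries to protect a set of \emph{clients}. A client that lies near a cut keeps working but is no longer a client in that pass. The cuts are chosen by region growing \cite{sparse,leighton}. They are deterministic functions of the posts, so all protocol-following agents compute the same groups.

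\begin{algorithm}[t]
\caption{\textsc{Split}, for a group $S$ with clients $\emptyset\ne U\subseteq S$ and points $(p_i)_{i\in S}$}\label{alg:split}
\begin{algorithmic}[1]
\While{there are $a,a'\in U$ with $\norm{p_a-p_{a'}}>\rho$}
 \State write $U_r=\{i\in U:\norm{p_i-p_a}\le r\}$, naming $a,a'$ so that $|U_{\rho/2}|\le|U|/2$
 \State let $r\ge0$ be the least even integer with $|U_{r+2}|\le(1+\frac1{2R})|U_r|$
 \State make $S'=\{i\in S:\norm{p_i-p_a}\le r+1\}$ a new group with clients $U_r$
 \State $S\gets S\setminus S'$;\quad $U\gets U\setminus U_{r+2}$
\EndWhile
\State make $S$ a new group with clients $U$
\end{algorithmic}
\end{algorithm}

\paragraph{Descent.}
A single gradient cannot be checked accurately with a few queries, but a long sum of gradients can. At step $t$ the agents therefore estimate the sum over
\[
I_t:=\{t-\ell_t+1,\dots,t\},\qquad \ell_t:=\text{the largest power of two dividing }t.
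\]
They assemble prefix sums $G_t$ as in tree aggregation \cite{dwork,kairouz}. The scale $\tau$ sets both the stepsize and the tolerated disagreement. It is found by a grid search with validation, as in \cite{attia}.

\section{Main Result}
The proofs are collected in Appendix~\ref{app}. Fix an $(m,L,\zeta)$-coalition $B$. For $j\in B$ and $z$ uniform on the ball of radius $\mu$ around $x$, define
\begin{gather*}
f_{j,\mu}(x):=\E f_j(z),\qquad g_j(x):=\E\nabla F_j(z;\xi),\\
\Sigma_j(x):=\E\big[\nabla F_j(z;\xi)\nabla F_j(z;\xi)^\top\big].
\end{gather*}
The analysis uses two quantities that the algorithm does not know:
\begin{equation}\label{eq:s}
w:=2+\frac{2d\ln(16m)}m,\qquad s:=64H\big(L+\zeta\sqrt K\big)+16L\sqrt{w/b}.
\end{equation}

The first lemma says that a probe measures a directional derivative with a variance free of $d$.

\begin{lemma}[Probes]\label{lem:probe}
For $i,j\in B$ and $x\in\X$,
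\[
\E Y_j(x,u)=\ip{g_j(x)}u,\qquad \E Y_j(x,u)^2\le u^\top\Sigma_j(x)u,\qquad \tr\Sigma_j(x)\le L^2.
\]
The function $f_{j,\mu}$ is convex with gradient $g_j$, and $f_j\le f_{j,\mu}\le f_j+L\mu$ on $\X$. Also $\norm{g_j(x)}\le L$ and $\norm{g_i(x)-g_j(x)}\le\zeta$.
\end{lemma}

The next lemma is the source of the speedup. The dimension enters its error polynomially only through $d/m$.

\begin{lemma}[Verified estimate]\label{lem:verify}
Suppose that all members of $B$ are in one group when \textsc{Verify} is called on $\ell=|I|\le K$ points. Put $\theta_j=\sum_{r\in I}g_j(x_r)$. For each $i\in B$, with probability at least $3/4$ given the past, the output of $i$ is within $s\sqrt\ell$ of $\theta_i$.
\end{lemma}

To apply it at every step, the coalition must stay in one group. Splitting makes this possible for arbitrary posts.

\begin{lemma}[Splitting]\label{lem:split}
\textsc{Split} is well defined and has the following properties.
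\begin{enumerate}
\item[(i)] Every new group has a client, and the points of its clients are pairwise within distance $\rho$.
\item[(ii)] If $i$ remains a client, its new group contains every agent $j$ of its old group with $\norm{p_j-p_i}\le1$.
\item[(iii)] At each scale, every participating agent is served in one of the $R$ passes.
\end{enumerate}
\end{lemma}

The vector $C_t$ may be the post of a liar, so its error is adversarial and no martingale argument applies. The following deterministic statement is used instead. Its proof adapts the dyadic argument behind Young's integral \cite{young}.

\begin{lemma}[Descent from interval sums]\label{lem:descent}
Let $\varphi$ be convex and differentiable near $\X$, with $\norm{\nabla\varphi}\le\beta$ on $\X$. Run Line~\ref{l:step} of Algorithm~\ref{alg:main} with $\eta=D/(2J^2\beta\sqrt K)$ and any vectors $C_t$ such that
\[
\Big\lVert C_t-\sum_{r\in I_t}\nabla\varphi(x_r)\Big\rVert\le\beta\sqrt{\ell_t},\qquad t=1,\dots,K.
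\]
Then $\varphi\big(\frac1K\sum_{t=1}^Kx_t\big)-\min_\X\varphi\le15J^2\beta D/\sqrt K$.
\end{lemma}

It remains to see that the members of $B$ try a common, suitable scale. Let $\tau^\star$ be the power of two in $[7s,14s)$.

\begin{lemma}[Scale]\label{lem:scale}
If $j\in B$ and $\norm{g_j(x_1)}\ge100L/\sqrt K$, then $\tau^\star\in\mathcal T_j$ with probability at least $1-e^{-q/8}$.
\end{lemma}

Together these lemmas give the main guarantee.

\begin{theorem}[Function gap]\label{thm:main}
Let Assumptions~\ref{ass:domain}--\ref{ass:broadcast} hold and put $\Lambda=\ln(3ndK/\delta)$. Algorithm~\ref{alg:main} uses $\mathcal O(\Lambda^5(b+\Lambda^3)K)$ queries per agent, $\mathcal O(\Lambda^3K)$ rounds with $\mathcal O(\Lambda d)$ numbers per post, and polynomially many arithmetic operations and projections. For every $(m,L,\zeta)$-coalition $B$ and every behavior of the other agents, with probability at least $1-\delta$, all $i\in B$ satisfy
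\begin{equation}\label{eq:main}
f_i(\hat x_i)-f_i^\star\le C\Lambda^5D\left(\zeta+\frac L{\sqrt K}+L\sqrt{\frac d{mbK}}\right),
\end{equation}
where $C$ is an absolute constant.
\end{theorem}

The next theorem shows that the resulting rate is the right one, even if nobody lies. Part (a) combines arguments of \cite{duchi,even}. Part (b) is the indistinguishability argument of \cite{alistarh}.

\begin{theorem}[Lower bounds]\label{thm:lower}
Let $\X=[-\frac D{2\sqrt d},\frac D{2\sqrt d}]^d$. Consider any algorithm with at most $T$ queries per agent and unlimited communication, run by $n$ agents that are all $L$-regular.
\begin{enumerate}
\item[(a)] Let $0=r_1\le\dots\le r_n\le\infty$ be known to the algorithm, and put
\[
\Psi(r):=\min_{1\le m\le n}\Big\{r_m+L\sqrt{d/(mT)}\Big\}.
\]
There is an instance in which $f_j-f_1$ is $r_j$-Lipschitz for every $j$ and $\E f_1(\hat x_1)-f_1^\star\ge D\min\{L,\Psi(r)\}/64$.
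\item[(b)] If $n\ge2m-1$, there is an instance in which agent $1$ belongs to an $(m,L,0)$-coalition and $\E f_1(\hat x_1)-f_1^\star\ge LD/(16\sqrt T)$. This holds even if every query reveals the whole sampled function.
\end{enumerate}
\end{theorem}

A lone agent with stochastic subgradients already attains $\mathcal O(LD/\sqrt T)$. By (b), unidentified peers cannot improve its worst-case rate. With function values they can, and the gain is determined by the two theorems. Below, a tilde hides powers of $\log(ndT/\delta)$.

\begin{corollary}[Minimax rate and complexity]\label{cor:minimax}
Let $n\ge2m-1$. With $T$ queries per agent, the minimax expected error of a member of an $(m,L,\zeta)$-coalition, over domains of diameter $D$, is
\[
\widetilde\Theta\left(D\min\left\{L,\ L\sqrt{\frac dT},\ \zeta+L\sqrt{\frac{1+d/m}T}\right\}\right).
\]
It is attained with $b=1$, without knowledge of $m$, $L$ or $\zeta$. For $\zeta=0$ and accuracy $\varepsilon<LD/64$, the query complexity per agent is $\widetilde\Theta\big((1+d/m)L^2D^2/\varepsilon^2\big)$. With $b=\lceil d/m\rceil$ these queries need only $\tO(L^2D^2/\varepsilon^2)$ rounds.
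\end{corollary}

Since the algorithm does not depend on $B$, it serves all coalitions at once.

\begin{corollary}[Unknown similarities]\label{cor:personal}
Suppose that all agents are $L$-regular and follow the protocol. Let $r^{(i)}$ list the Lipschitz constants of $f_j-f_i$, $j\in[n]$, in increasing order. With $T$ queries per agent and probability at least $1-\delta$,
\[
f_i(\hat x_i)-f_i^\star=\tO\big(D\,\Psi(r^{(i)})+LD/\sqrt T\big)\qquad\text{for all }i\in[n].
\]
\end{corollary}

\begin{remark}\label{rem:average}
Let $f_B=\frac1m\sum_{j\in B}f_j$. Since $f_B-f_i$ is $\zeta$-Lipschitz, \eqref{eq:main} also bounds $f_B(\hat x_i)-\min_\X f_B$, with $C+1$ in place of $C$. For $B=[n]$ this is the objective of \cite{chen}. The term $\zeta D$ cannot be removed when $m\ge2$ and $n\ge2m-1$. To see this, give agent $1$ slope zero and give two sets of $m-1$ agents the slopes $\zeta$ and $-\zeta$. Agent $1$ forms a coalition with either set.
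\end{remark}

\begin{remark}\label{rem:dpoem}
The rate stated in \cite{chen} does not hold for dissimilar objectives. In the notation of that paper, take $\X=[-1,1]$, $x_0=0$, $r_\epsilon=1$, exact averaging, and three agents with $F_1(x)=3x$ and $F_2(x)=F_3(x)=-x$. All radii then equal $1$, and the network average obeys
\[
\bar x_{t+1}=\tfrac13\Pi_\X\Big(\bar x_t-\tfrac3{\sqrt{9t+10}}\Big)+\tfrac23\Pi_\X\Big(\bar x_t+\tfrac1{\sqrt{t+2}}\Big).
\]
The right side is nondecreasing in $\bar x_t$ and positive at $0$, so $\bar x_t\ge0$ for all $t$. The average objective is $x/3$, so the gap stays at least $1/3$. A similar failure of locally adaptive stepsizes appears in \cite{dadam}.
\end{remark}

\section{Conclusion and Discussion}
We determined, up to logarithmic factors, how much a zeroth-order agent can gain from peers that it neither knows nor trusts. If $m\le d$ honest agents share an objective, they do as well as if they had been introduced to each other and everyone else had left. With $d$ such agents, each attains the rate of a first-order method, and more of them do not help in the worst case.

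\paragraph{Discussion.}
The result concerns query complexity, and we report no experiments. The logarithmic factors are large, and flooding carries $\tO(nd)$ numbers per link for each broadcast round. We do not claim that the number of rounds is optimal. Verification does not require that a liar send the same message to everyone, but splitting does. Whether the speedup survives with neither broadcast nor signatures is open. So is the optimal rate when objectives are close in value but not in gradient.

\appendix
\section{Proofs}\label{app}

\subsection{Auxiliary lemmas}
\begin{lemma}[\cite{wainwright}, Example 2.11]\label{lem:jl}
Let $\Phi$ have $k$ independent $N(0,P_v/k)$ rows, let $c=P_vc$ be fixed, and let $0<\gamma<1$. Then
$\Prob\big(\,|\norm{\Phi c}^2-\norm c^2|>\gamma\norm c^2\big)\le2e^{-k\gamma^2/8}$.
\end{lemma}

\begin{lemma}[Median trick, after \cite{ny}]\label{lem:median}
If each of $q$ successive trials succeeds with probability at least $3/4$ given the past, then more than half succeed with probability at least $1-e^{-q/8}$. If more than half of $q$ vectors lie within $\varrho$ of $\theta$, then the one with least median distance to the $q$ vectors lies within $3\varrho$ of $\theta$.
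\end{lemma}
\begin{proof}
The number of successes stochastically dominates a binomial variable with parameters $q$ and $3/4$, so Hoeffding's inequality gives the first claim. A vector within $\varrho$ of $\theta$ has median distance at most $2\varrho$. The selected vector is therefore within $2\varrho$ of more than half of the vectors, and one of those is within $\varrho$ of $\theta$. \qed
\end{proof}

\subsection{Estimation error}
\begin{proof}[of Lemma~\ref{lem:probe}]
By the theorems of Rademacher and Fubini, $F_j(\cdot;\xi)$ is differentiable at almost every point of almost every chord parallel to $u$. Given its chord, $z$ is uniform on it. The fundamental theorem of calculus gives
\[
Y_j(x,u)=\E\big[\ip{\nabla F_j(z;\xi)}u\,\big|\,\text{chord},\xi\big].
\]
The formula for the mean follows, and Jensen's inequality gives the second moment. Also $\norm{g_j(x)}^2\le\tr\Sigma_j(x)\le\E L_j(\xi)^2\le L^2$. Dominated convergence gives $\nabla f_{j,\mu}=g_j$. Averaging over translations preserves convexity and Lipschitz constants, so $f_{j,\mu}$ is convex and $\norm{g_i-g_j}\le\zeta$. Finally, $f_j\le f_{j,\mu}$ by convexity, and $f_{j,\mu}\le f_j+L\mu$ because $f_j$ is $L$-Lipschitz. \qed
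\end{proof}

\begin{proof}[of Lemma~\ref{lem:verify}]
Condition on the past, which fixes the points $x_r$. Put $\Gamma_j=\sum_{r\in I}\Sigma_j(x_r)$. For every $j\in B$ and every level $h$, Lemma~\ref{lem:probe} gives
\begin{equation}\label{eq:budget}
\sum_{v\in\mathcal V_h}\tr(P_v\Gamma_j)\le L^2\ell,\qquad
\sum_{v\in\mathcal V_h}\norm{P_v(\theta_j-\theta_i)}^2\le\zeta^2\ell^2.
\end{equation}

\emph{Step 1: sampling errors.}
Suppose $j\in B$ draws the block $v$, and put $\nu=\norm{y-\Phi\theta_j}$. Neither $a$ nor $\nu$ depends on any message sent during the call. Each term $Y_j(x_r,u)u$ of $a$ has mean $P_vg_j(x_r)$ and second moment at most $|v|\tr(P_v\Sigma_j(x_r))$. Given $\Phi$, the entry $y_l$ has mean $\ip{\phi_l}{\theta_j}$ and variance at most $\phi_l^\top\Gamma_j\phi_l$. Hence, given all block choices of the members of $B$,
\begin{equation}\label{eq:sampling}
\E\norm{a-P_v\theta_j}^2\le\frac{|v|}b\tr(P_v\Gamma_j),\qquad \E\nu^2\le\tr(P_v\Gamma_j).
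\end{equation}

\emph{Step 2: one selection.}
Let $\gamma=1/(2H)$ and $\kappa=\sqrt{(1+\gamma)/(1-\gamma)}$. Then $\kappa^H\le(1-\gamma)^{-H}\le2$. The list $\mathcal C$ has at most $2n^2$ elements and is fixed before $\Phi$ is drawn. Members of $B$ make at most $nH$ selections. By Lemma~\ref{lem:jl}, outside an event of probability $4n^3He^{-k/(32H^2)}\le1/16$, every such selection has
\[
\sqrt{1-\gamma}\,\norm{c-P_v\theta_j}\le\norm{\Phi c-\Phi\theta_j}\le\sqrt{1+\gamma}\,\norm{c-P_v\theta_j}\qquad\text{for all }c\in\mathcal C.
\]
Then the posted vector $\hat c$ and any $c\in\mathcal C$ satisfy
\[
\sqrt{1-\gamma}\,\norm{\hat c-P_v\theta_j}\le\norm{\Phi\hat c-y}+\nu\le\norm{\Phi c-y}+\nu\le\sqrt{1+\gamma}\,\norm{c-P_v\theta_j}+2\nu.
\]
Since $1+\kappa\le3$ and $2/\sqrt{1-\gamma}\le3$, the triangle inequality gives
\begin{equation}\label{eq:select}
\norm{\hat c-P_v\theta_i}\le\kappa\norm{c-P_v\theta_i}+3\norm{P_v(\theta_j-\theta_i)}+3\nu.
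\end{equation}

\emph{Step 3: coverage.}
Let $h^\star$ be the largest $h\in\{0,\dots,H-1\}$ with $2^h\le m/\ln(16m)$, or $0$ if there is none. Either $h^\star=H-1$ or $2^{h^\star+1}>m/\ln(16m)$. In both cases the blocks of $\mathcal V_{h^\star}$ have size at most $w$. Call a block \emph{covered} if some member of $B$ draws it. The root is always covered. The probability that some block of level at most $h^\star$ is uncovered is at most
\[
\sum_{h=1}^{h^\star}2^he^{-m/2^h}\le\frac{2m}{\ln(16m)}\cdot\frac1{16m}\le\frac1{16}.
\]

\emph{Step 4: recursion.}
For the analysis, give each covered block $v$ a representative $j(v)$. At the root take $j(v)=i$. Elsewhere choose $j(v)$ uniformly among the members of $B$ that drew $v$. By symmetry, $\Prob(j(v)=j)\le1/m$ for each $j\in B$ and each block other than the root. Write $a_v,\nu_v,\hat c_v$ for the quantities of $j(v)$ at $v$. With sums over the covered blocks of the indicated level, define nonnegative variables by
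\begin{align*}
\mathcal E_h^2&=\sum_{v\in\mathcal V_h}\norm{\hat c_v-P_v\theta_i}^2,&
X_h^2&=\sum_{v\in\mathcal V_h}\norm{P_v(\theta_{j(v)}-\theta_i)}^2,\\
N_h^2&=\sum_{v\in\mathcal V_h}\nu_v^2,&
M^2&=\sum_{v\in\mathcal V_{h^\star}}\norm{a_v-P_v\theta_{j(v)}}^2.
\end{align*}
Averaging \eqref{eq:sampling} over the representatives and using \eqref{eq:budget} gives
\[
\E X_h^2\le\zeta^2\ell^2,\qquad \E N_h^2\le L^2\ell,\qquad \E M^2\le wL^2\ell/b.
\]

Suppose that the exceptional events of Steps 2 and 3 do not occur. At level $h^\star$ apply \eqref{eq:select} with $c=a_v$. At a level $h<h^\star$ apply it with $c=\hat c_{v'}+\hat c_{v''}$, which is in the list of $j(v)$. The squared error of this $c$ is the sum of the squared errors of its two halves. Minkowski's inequality yields
\begin{align*}
\mathcal E_{h^\star}&\le\kappa(M+X_{h^\star})+3(X_{h^\star}+N_{h^\star}),\\
\mathcal E_h&\le\kappa\,\mathcal E_{h+1}+3(X_h+N_h)\qquad(h<h^\star).
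\end{align*}
Therefore $\mathcal E_0\le2M+8\sum_{h\le h^\star}(X_h+N_h)$. The right side has expectation at most
\[
2L\sqrt{w\ell/b}+8H\big(\zeta\ell+L\sqrt\ell\big)\le s\sqrt\ell/8,
\]
so it exceeds $s\sqrt\ell$ with probability at most $1/8$. The error of agent $i$ is $\mathcal E_0$, and the three failure probabilities sum to at most $1/4$. \qed
\end{proof}

\subsection{Splitting and descent}
\begin{proof}[of Lemma~\ref{lem:split}]
The balls of radius $\rho/2$ around $p_a$ and $p_{a'}$ are disjoint, so one of them contains at most half of the clients. If the test defining $r$ failed at the first $2R^2$ even integers, we would have $n\ge(1+\frac1{2R})^{2R^2}\ge2^R>n$. Hence $r+2\le4R^2=\rho/2$. It follows that $a\in U_r$, that $|U_r|\le|U|/2$, and that $a'$ stays in $U$. Each iteration removes a client, so the loop ends.

Points of clients in $U_r$ are within $2r\le\rho$ of each other, and the last group satisfies the stopping condition. This proves (i).

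For (ii), consider one iteration with $i,j\in S$. If $i\in U_r$, then $\norm{p_j-p_a}\le r+1$, so $j\in S'$. If $i\in U\setminus U_{r+2}$, then $\norm{p_j-p_a}>r+1$, so $j\notin S'$. In the remaining case $i$ ceases to be a client.

For (iii), an iteration dismisses $|U_{r+2}\setminus U_r|\le|U_r|/(2R)$ clients. Charge $1/(2R)$ to each member of $U_r$. During a pass, the number of clients in the group of a given client never increases, and it at least halves whenever that client is charged. Each client is thus charged at most $\log_2n<R$ times. So a pass dismisses at most half of its initial clients. After $R$ passes, at most $n2^{-R}<1$ agents are unserved. \qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:descent}]
\emph{Step 1: errors of the prefix sums.}
Let
\[
\epsilon_t=C_t-\sum_{r\in I_t}\nabla\varphi(x_r),\qquad e_t=G_t-\sum_{r=1}^t\nabla\varphi(x_r).
\]
Then $e_0=0$ and $e_t=e_{t-\ell_t}+\epsilon_t$. Expanding $t$ in binary gives $e_t=\sum_{p=0}^{J-1}e_t^{(p)}$, where $e_t^{(p)}=\epsilon_{2^p\lfloor t/2^p\rfloor}$ if $\lfloor t/2^p\rfloor$ is odd, and $e^{(p)}_t=0$ otherwise. Extend these sequences to $t\in\mathbb Z$ so that they are constant for $t\le0$ and for $t\ge K$.

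The sequence $e^{(p)}$ has norm at most $\beta2^{p/2}$ and changes value at most $K/2^p$ times. So $e^{(p)}_{t+\ell}\ne e^{(p)}_t$ for at most $\ell K/2^p$ values of $t$, and $\sum_t\norm{e^{(p)}_{t+\ell}-e^{(p)}_t}^2\le4\beta^2\ell K$. By Minkowski's inequality, for every $\ell\ge1$,
\begin{equation}\label{eq:increments}
\eta\Big(\sum_{t\in\mathbb Z}\norm{e_{t+\ell}-e_t}^2\Big)^{1/2}\le2\eta J\beta\sqrt{\ell K}=\frac{D\sqrt\ell}J.
\end{equation}
Put $\omega_t=e_t-e_{t-1}$, which vanishes outside $[1,K]$. The step direction is $h_t=\nabla\varphi(x_t)+\omega_t$, so \eqref{eq:increments} with $\ell=1$ gives $\eta^2\sum_{t=1}^K\norm{h_t}^2\le4D^2$. For $y\in\X$ and $1\le r\le K$, convexity and nonexpansiveness of the projection give
\begin{align}
\norm{x_{r+1}-y}^2\le{}&\norm{x_r-y}^2+2\eta\big(\varphi(y)-\varphi(x_r)\big)\notag\\
&-2\eta\ip{\omega_r}{x_r-y}+\eta^2\norm{h_r}^2.\label{eq:onestep}
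\end{align}

\emph{Step 2: the effect of the errors is bounded by the movement.}
Let $x^\star$ minimize $\varphi$ on $\X$. Set $x_t=x^\star$ for $t\le0$ and $x_t=x_{K+1}$ for $t>K$. Define
\begin{gather*}
A(t,\ell)=\sum_{r=t}^{t+\ell-1}\ip{\omega_r}{x_r-x_t},\qquad
\alpha_\ell=\frac\eta\ell\sum_{t\in\mathbb Z}|A(t,\ell)|,\\
V_\ell=\Big(\frac1\ell\sum_{t\in\mathbb Z}\norm{x_{t+\ell}-x_t}^2\Big)^{1/2},\qquad V=\max\{V_1,V_2,V_4,\dots,V_K\}.
\end{gather*}
Only finitely many terms are nonzero, and $\alpha_1=0$. We have
\[
A(t,2\ell)=A(t,\ell)+A(t+\ell,\ell)+\ip{e_{t+2\ell-1}-e_{t+\ell-1}}{x_{t+\ell}-x_t}.
\]
Cauchy--Schwarz and \eqref{eq:increments} give $\alpha_{2\ell}\le\alpha_\ell+DV_\ell/(2J)$. There are $J$ doublings from $1$ to $2K$, so
\begin{equation}\label{eq:alpha}
\alpha_\ell\le DV/2\qquad\text{for }\ell=1,2,4,\dots,2K.
\end{equation}
For each of the $K$ integers $t\in[1-K,0]$, the sum $A(t,2K)$ equals $A^\star:=\sum_{r=1}^K\ip{\omega_r}{x_r-x^\star}$. Hence $\eta|A^\star|\le2\alpha_{2K}\le DV$. Let $\mathcal R=\sum_{r=1}^K(\varphi(x_r)-\varphi(x^\star))$. Summing \eqref{eq:onestep} with $y=x^\star$ gives
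\begin{equation}\label{eq:regret}
2\eta\mathcal R\le5D^2+2DV.
\end{equation}

\emph{Step 3: the movement is small.}
Fix a power of two $\ell\le K$. The terms with $t\le0$ contribute at most $D^2$ to $V_\ell^2$, since at most $\ell$ of them are nonzero. The terms with $t>K$ vanish. For $1\le t\le K$, sum \eqref{eq:onestep} with $y=x_t$ over $t\le r\le\min\{t+\ell-1,K\}$. Since $\varphi(x_r)\ge\varphi(x^\star)$,
\[
\norm{x_{t+\ell}-x_t}^2\le2\eta\ell\big(\varphi(x_t)-\varphi(x^\star)\big)+2\eta|A(t,\ell)|+\eta^2\sum_r\norm{h_r}^2.
\]
Each $r$ occurs for at most $\ell$ values of $t$. Summing over $t$ and using \eqref{eq:alpha} and \eqref{eq:regret},
\[
V_\ell^2\le D^2+2\eta\mathcal R+2\alpha_\ell+4D^2\le10D^2+3DV.
\]
Thus $V^2\le10D^2+3DV$, which means $V\le5D$. Now \eqref{eq:regret} gives $\mathcal R/K\le15D^2/(2\eta K)=15J^2\beta D/\sqrt K$. Jensen's inequality finishes the proof. \qed
\end{proof}

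\subsection{Proof of the main theorem}
\begin{proof}[of Lemma~\ref{lem:scale}]
Let $g=g_j(x_1)$, and let $\bar Y$ be one of the averages in Line~\ref{l:pilot}. By Lemma~\ref{lem:probe}, $\E\bar Y^2\le L^2$ and $\E(\bar Y-\ip gu)^2\le L^2/K$. Therefore the events
\[
|\bar Y|>10L,\qquad |\bar Y-\ip gu|>5L/\sqrt K,\qquad |\ip gu|<\norm g/10
\]
have probabilities at most $0.01$, $0.04$ and $0.08$. Outside them, $5L/\sqrt K\le|\bar Y|\le10L$. By Lemma~\ref{lem:median}, $\hat L_j$ lies in the same interval with probability at least $1-e^{-q/8}$.

Since $H\le d$, $\zeta\le2L$ and $w\le8d$, definition \eqref{eq:s} gives $64L\le s\le238dL\sqrt K$. Hence $\hat L_j\le7s\le\tau^\star<14s\le10^3dK\hat L_j$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
\emph{Cost.}
An agent takes part in at most $Z$ scales. A call of \textsc{Verify} on $\ell$ points uses $H(b+k)\ell$ queries and $H$ rounds, and $\sum_{t\le K}\ell_t\le JK$. The totals are at most $ZRqH(b+k)JK+qK(1+RZ)$ queries and $1+RK(qH+1)$ rounds. We have $J,H,R,Z,q=\mathcal O(\Lambda)$ and $k=\mathcal O(\Lambda^3)$. Each list has at most $2n^2$ elements and each split takes at most $n$ iterations, so the computation is polynomial.

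\emph{Failure events.}
Consider the following events, for $j\in B$.
\begin{enumerate}
\item The hypothesis of Lemma~\ref{lem:scale} holds for $j$, but $\tau^\star\notin\mathcal T_j$.
\item At a given step $t$ of a given pass at scale $\tau^\star$, all of $B$ starts in one group, but $\norm{\hat\theta_j-\sum_{r\in I_t}g_j(x_r)}>3s\sqrt{\ell_t}$.
\item A given estimate of agent $j$ in Line~\ref{l:valid} has error more than $2LD/\sqrt K$.
\end{enumerate}
Each has probability at most $e^{-q/8}$. For the first this is Lemma~\ref{lem:scale}. For the second it follows from Lemmas~\ref{lem:verify} and~\ref{lem:median}. For the third, $F_j(y;\xi)-F_j(x_1;\xi)$ has second moment at most $L^2D^2$, so Chebyshev's inequality and Lemma~\ref{lem:median} apply. The estimate for $y=x_1$ is zero and needs no query. There are at most $n(1+RK+RZ)\le3nRKZ$ events, so none occurs with probability at least $1-\delta$.

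Assume this, and fix $i\in B$. The output of $i$ is within $4LD/\sqrt K$ in value of the best point of $\mathcal Y_i$. It suffices to find one good point in $\mathcal Y_i$.

\emph{Case 1: some $j\in B$ has $\norm{g_j(x_1)}<100L/\sqrt K$.}
By convexity and Lemma~\ref{lem:probe},
\[
f_i(x_1)-f_i^\star\le D\norm{g_i(x_1)}+L\mu\le D\big(\zeta+101L/\sqrt K\big).
\]

\emph{Case 2: there is no such $j$.}
Then every member of $B$ posts $\tau^\star$. By Lemma~\ref{lem:split}(iii), there is a pass at this scale throughout which $i$ is a client. We show by induction on $t$ that $B$ stays in the group of $i$ during this pass. This holds at the start. If it holds before step $t$, then for every $j\in B$,
\[
\norm{\hat\theta_j-\hat\theta_i}\le6s\sqrt{\ell_t}+\zeta\ell_t\le7s\sqrt{\ell_t}\le\tau^\star\sqrt{\ell_t}.
\]
So $\norm{p_j-p_i}\le1$, and Lemma~\ref{lem:split}(ii) completes the induction.

By Lemma~\ref{lem:split}(i), $\norm{C_t-\hat\theta_i}\le\rho\tau^\star\sqrt{\ell_t}$ at every step of this pass. Hence
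\[
\Big\lVert C_t-\sum_{r\in I_t}g_i(x_r)\Big\rVert\le(\rho\tau^\star+3s)\sqrt{\ell_t}\le2\rho\tau^\star\sqrt{\ell_t}.
\]
Apply Lemma~\ref{lem:descent} with $\varphi=f_{i,\mu}$ and $\beta=2\rho\tau^\star\ge L$. Its stepsize is the one used by the algorithm. The average $\bar x\in\mathcal Y_i$ of this pass satisfies
\[
f_i(\bar x)-f_i^\star\le\frac{30\rho J^2\tau^\star D}{\sqrt K}+L\mu\le\frac{(3360R^2J^2s+L)D}{\sqrt K}.
\]
By \eqref{eq:s}, $s/\sqrt K=\mathcal O(\Lambda)\big(\zeta+L/\sqrt K+L\sqrt{d/(mbK)}\big)$. This proves \eqref{eq:main}. \qed
\end{proof}

\subsection{Lower bounds and corollaries}
\begin{proof}[of Theorem~\ref{thm:lower}]
(a) Put $\epsilon=\min\{L,\Psi(r)\}/8$, and let $m\ge1$ be the number of indices with $r_j<\epsilon$. Then $L\sqrt{d/(mT)}\ge\Psi(r)-r_m\ge4\epsilon$. For $\omega\in\{\pm1\}^d$, give agents $1,\dots,m$ the oracle
\[
F(x;\xi)=\ip{\epsilon\omega/\sqrt d+\xi}x,\qquad \xi\sim N\Big(0,\frac{L^2}{2d}I_d\Big),
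\]
and give the others the zero oracle. All agents are $L$-regular. For $j>m$, the function $f_j-f_1$ has Lipschitz constant $\epsilon\le r_j$.

Let $\Prob_\omega$ be the law of the whole run, and let $\omega^a$ be $\omega$ with coordinate $a$ flipped. The answer to a query is determined by $Q(\epsilon\omega/\sqrt d+\xi)$, where $Q$ projects onto the span of the two query points. By the chain rule, a query of one of the first $m$ agents contributes at most $4\epsilon^2\E_\omega[Q_{aa}]/L^2$ to $\mathrm{KL}(\Prob_\omega\Vert\Prob_{\omega^a})$. Other queries contribute nothing. Since $\tr Q\le2$,
\[
\frac1d\sum_{a=1}^d\mathrm{KL}(\Prob_\omega\Vert\Prob_{\omega^a})\le\frac{8\epsilon^2mT}{dL^2}\le\frac12.
\]
By the inequalities of Pinsker and Jensen, the corresponding total variation distances average at most $1/2$. For uniform $\omega$, the expected number of coordinates $a$ with $\omega_a(\hat x_1)_a\ge0$ is therefore at least $d/4$. The gap is a sum of nonnegative terms over the coordinates, and each such coordinate contributes at least $\epsilon D/(2d)$. So some $\omega$ has expected gap at least $\epsilon D/8$.

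(b) Let $\lambda(x)=\sum_ax_a/\sqrt d$, which ranges over $[-D/2,D/2]$, and let $\epsilon=L/(4\sqrt T)$. Define
\[
F^\pm(x;\xi)=(\pm\epsilon+L\xi/2)\,\lambda(x),\qquad \xi\sim N(0,1).
\]
Give $F^+$ to $m-1$ agents and $F^-$ to another $m-1$ agents, all different from agent $1$. Give agent $1$ either $F^+$ or $F^-$, and give any other agents the zero oracle. In both instances agent $1$ belongs to an $(m,L,0)$-coalition.

The instances differ only in the samples of agent $1$. Even if these are fully revealed, the divergence between the two runs is at most $8T\epsilon^2/L^2=1/2$. The total variation distance is thus at most $1/2$, and $|\E_+\lambda(\hat x_1)-\E_-\lambda(\hat x_1)|\le D/2$. The two gaps are $\epsilon(D/2\pm\lambda(\hat x_1))$, so their expectations average at least $\epsilon D/4$. \qed
\end{proof}

\begin{proof}[of Corollaries~\ref{cor:minimax} and~\ref{cor:personal}]
Take $b=1$ and the largest $K$ allowed by the budget $T$. Then $T=\tO(K)$. If no $K$ is allowed, then $T=\tO(1)$ and the output $x_1$ suffices.

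For the upper bound of Corollary~\ref{cor:minimax}, apply Theorem~\ref{thm:main} with $\delta=1/(2T)$ to $B$ and to the coalition $\{i\}$, and recall that the gap never exceeds $LD$. For the lower bound, use Theorem~\ref{thm:lower}(a) with $r_2=\dots=r_m=\zeta$ and $r_j=\infty$ for $j>m$. Each objective in that instance equals $f_1$ or $0$, so agents $1,\dots,m$ form an $(m,L,\zeta)$-coalition. Here $\Psi(r)=\min\{L\sqrt{d/T},\,\zeta+L\sqrt{d/(mT)}\}$. Taking the larger of this bound and that of Theorem~\ref{thm:lower}(b) gives the stated rate and query complexity. The number of rounds follows from Theorem~\ref{thm:main} with $b=\lceil d/m\rceil$ and $K=\tO(L^2D^2/\varepsilon^2)$.

For Corollary~\ref{cor:personal}, let $m$ attain the minimum in $\Psi(r^{(i)})$. Agent $i$ and its $m-1$ nearest agents form an $(m,L,2r^{(i)}_m)$-coalition. Run the algorithm with confidence level $\delta/n$ and take a union bound over these $n$ coalitions. \qed
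\end{proof}

\end{document}
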